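# A short proof that a kd-tree finds the boundary of a blackbox hypervolume, or how to check the peel by looking at the core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouquier, Alvarez, Reuillon and Wuillemin approximate a bounded set $V\subseteq\mathbb R^n$, known through an oracle, by a union $W$ of leaves of a *kd*-tree of precision $\varepsilon$. Their main theorem places $\partial W$ within $\varepsilon\sqrt n$ of $\partial V$, and $\partial V$ within $\varepsilon n$ of $\partial W$. We give a short proof with the same constants. The first bound needs no regularity. The second needs the erosions of $V$ and of its complement to be connected, and to come within $\varepsilon n$ of every point of these two sets respectively. It also needs $W$ to meet the erosion of $V$, as happens when the starting point lies in that erosion. The original proof uses this last condition but the original statement omits it, and we show that the statement is false without it. A preliminary refinement around an arbitrary viable starting point restores the theorem under its original hypotheses.

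**Key words.** kd-tree, oracle, boundary approximation, erosion, connectedness, Hausdorff distance

## 1. Introduction

**1.1. Motivation.** Viability theory [3] studies the states from which a controlled system can be kept within given constraints. Testing one state can be expensive, so one wants to learn the set $V$ of viable states from few tests, with a guarantee valid at every point. Rouquier, Alvarez, Reuillon and Wuillemin [7] do this with a *kd*-tree [4] that is refined only where neighbouring leaves disagree. Their guarantee, Theorem 4.1 of [7], bounds the distances between the true and the learned boundary in both directions.

This paper simplifies the proof of that theorem. It also corrects the statement, which cannot be proved exactly as printed: from a viable starting point near $\partial V$, the algorithm may miss almost all of $V$ (Proposition 5.1). We therefore make explicit the condition on which the proof in [7] relies, namely that some point deep inside $V$ is labeled viable. Nothing else is added. The constants are unchanged, simple connectedness is dropped, and path connectedness is relaxed to connectedness.

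**1.2. Approximating a boundary from samples.** Bounds of this kind are classical in digital geometry when a whole grid is sampled. See Köthe and Stelldinger [5] and Lachaud and Thibert [6] for $r$-regular shapes. Erosion is a basic tool of mathematical morphology [8], and enclosing a digitized set between an erosion and a dilation is a familiar idea in that field. The additional difficulty in [7] is that the tree never samples most of the grid, so large leaves must be shown to carry the right label.

The algorithm has been adapted to resilience sets [1] and to viability kernels [2], with convergence results for those problems. We know of no other proof of the boundary theorem itself, and our detailed comparison (Section 4.3) is with [7] only. From [7] we keep the observation that two adjacent smallest leaves with opposite labels cannot lie deep inside $V$. The simplification is to apply it once, to the whole eroded set, instead of building a path to each boundary point. No result of [7] is assumed.

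## 2. Definitions and notations

**2.1. Problem description.** The input is a precision $\varepsilon>0$, the indicator function $f$ of a set $V\subseteq[0,c]^n$, and a starting point $M\in V$. Points of $V$ are called *viable*. The output is a function $g$ with values in $\{0,1\}$, meant to replace $f$. As in [7, Section 3.1.5], everything outside the search space counts as non-viable, so both functions are defined on $\mathbb R^n$.

**2.2. Notations.** Complements and boundaries are taken in $\mathbb R^n$. We write:

- $d$ for the Euclidean distance, and $B(P,r)$ for the closed ball;
- $W=\{P\mid g(P)=1\}$ for the learned set;
- $\Theta=\{P\mid B(P,\varepsilon\sqrt n)\subseteq V\}$ and $\Theta'=\{P\mid B(P,\varepsilon\sqrt n)\subseteq V^\complement\}$ for the erosions of $V$ and $V^\complement$, which we call their *cores*;
- $h=c/2^k$, where $k\geqslant0$ is the least integer for which $h\leqslant\varepsilon$.

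A *cell* is a cube $h(a+[0,1)^n)$ with $a\in\mathbb Z^n$. Its diameter is at most $\varepsilon\sqrt n$. Two disjoint boxes are *adjacent* when their closures meet in a set of dimension $n-1$.

**2.3. Sketch of the method.** The stopping rule puts a viable and a non-viable sample near each point of $\partial W$. This gives the first bound, and it also says that $\partial W$ avoids both cores. Each core is connected, so it lies entirely on one side of $\partial W$. A point of $\partial V$ is near both cores, hence near both sides, hence near $\partial W$.

## 3. Algorithm

We recall the algorithm of [7]. Each node carries a half-open box, its *zone*, and a *sample* point. Its *label* is the value of $f$ at the sample. A *critical pair* consists of two adjacent leaves with different labels. The cells outside $[0,c)^n$ are treated as extra leaves, sampled at their centres and thus labeled $0$. This encodes the rule of [7] that viable leaves on the border of the search space are refined.

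1. Take $[0,c)^n$ as the root zone, with sample $M$.
2. List the leaves that belong to a critical pair and have a side longer than $\varepsilon$. If there are none, stop.
3. Halve each listed leaf across a longest side, give each half a sample lying in it, and return to Step 2.

A half containing $M$ keeps $M$ as its sample. The other samples are random in [7], but Section 4 allows any choice. Finally, $g(P)$ is the label of the leaf containing $P$.

Only sides longer than $\varepsilon$ are halved. So every zone is a union of cells, the algorithm stops, and every final critical pair consists of two cells. Apart from the boundedness of $W$, we need just one consequence:

> $(*)$ If $g$ differs on two adjacent cells, the union of their closures meets both $V$ and $V^\complement$.

Indeed, the leaves containing the two cells form a critical pair. They are therefore the cells themselves, and their samples are the required points.

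For bounded $V$, [7] also offers a variant that enlarges the search space until no viable leaf touches its border. Property $(*)$ holds for it for the same reason, so Section 4 covers it too.

## 4. Proof of correctness

The hypotheses are the following.

- **H1′:** $W$ meets $\Theta$. This holds in particular if $M\in\Theta$.
- **H2:** $\Theta$ and $\Theta'$ are connected.
- **H3:** The ball $B(P,\varepsilon n)$ meets $\Theta$ for every $P\in V$, and meets $\Theta'$ for every $P\in V^\complement$.

Both H2 and H3 are assumed in [7]. In place of H1′, that paper asks only for a known point $M\in V$ (hypothesis **H1**), and likewise for $V^\complement$. Section 5 deals with this difference.

**THEOREM 4.1.** *Whatever the samples, the output of the algorithm satisfies:*

1. *$d(R,\partial V)\leqslant\varepsilon\sqrt n$ for every $R\in\partial W$;*
2. *under H1′, H2 and H3, $d(P,\partial W)\leqslant\varepsilon n$ for every $P\in\partial V$.*

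We use one fact of topology: *a connected set that avoids $\partial A$ lies in $A$ or in $A^\complement$.* It holds because the interiors of $A$ and $A^\complement$ are disjoint open sets covering that set. In particular, a ball that meets both $A$ and $A^\complement$ meets $\partial A$, so that

$$d(P,\partial A)\leqslant\max\{d(P,A),\,d(P,A^\complement)\}.\tag{4.1}$$

**4.1. The learned boundary stays near the true one.** Let $R\in\partial W$. The cells whose closures contain $R$ form a block, one or two cells wide along each axis. This block is a neighbourhood of $R$, so $g$ is not constant on it, and therefore differs on two adjacent cells of the block. Their closures lie in $B(R,\varepsilon\sqrt n)$. By $(*)$,

$$B(R,\varepsilon\sqrt n)\ \text{ meets both } V \text{ and } V^\complement.\tag{4.2}$$

Claim 1 follows from (4.1) with $A=V$.

**4.2. The true boundary stays near the learned one.** By (4.2), both cores avoid $\partial W$. The core $\Theta$ meets $W$ by H1′, and $\Theta'$ meets $W^\complement$ because $V$ and $W$ are bounded. Since the cores are connected,

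$$\Theta\subseteq W\qquad\text{and}\qquad\Theta'\subseteq W^\complement.\tag{4.3}$$

A point $P\in\partial V$ lies in the closures of both $V$ and $V^\complement$, so by H3 its distance to each core is at most $\varepsilon n$. Now (4.1) and (4.3) give

$$d(P,\partial W)\leqslant\max\{d(P,\Theta),\,d(P,\Theta')\}\leqslant\varepsilon n.\qquad∎$$

**4.3. Discussion.** The proof in [7] examines a critical pair twice, once for each claim. For the second claim it also uses a case distinction, a reduction by symmetry, five auxiliary points, a concatenated path, and an argument by contradiction to locate where that path crosses $\partial W$. Here the single statement (4.2) serves both claims, and (4.3) replaces the rest. The block argument also proves a fact that [7] takes for granted: every point of $\partial W$, corners included, touches both members of a critical pair.

The inclusions (4.3) give a little more. Under H1′ and H2 alone, a point where $f\neq g$ belongs to neither core, so by (4.1) it lies within $\varepsilon\sqrt n$ of $\partial V$.

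## 5. The starting point

The proof of Theorem 4.1 is complete. This section shows why H1 is insufficient, and how to work with it nonetheless.

**5.1. A viable starting point is not enough.** In [7, Section 4.2], H3 is invoked to obtain $M'\in\Theta$ with $g(M')=g(M)=1$. The existence of such a point is exactly H1′. But H3 only supplies a point of $\Theta$ near $M$, and says nothing about its label.

In the next statement, each newly drawn sample is uniform in its zone. The result holds whether or not a half may reuse the sample of its parent.

**PROPOSITION 5.1.** *Let $n=2$, $\varepsilon=1$, $L\geqslant3$ and $\delta>0$. There are a search space, a closed square $V$ and a starting point $M$ interior to $V$ that satisfy all the hypotheses of [7, Theorem 4.1], and for which, with probability at least $1-\delta$, some point of $\partial V$ is at distance $L\sqrt2>\varepsilon n$ from $\partial W$.*

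*Proof.* Let $m>L$ be a large power of $2$, and put

$$c=2m,\qquad \eta=m^{-4},\qquad V=[m-L,\,m+\eta]^2,\qquad M=(m,m).$$

The square $V$ is simply connected. Its core is the non-empty square obtained by moving each side inwards by $\sqrt2$, and every point of $V$ is within $2$ of it. The core $\Theta'=\{P\mid d(P,V)>\sqrt2\}$ is the complement of a compact convex set, so it is path connected. Any point outside $V$ enters $\Theta'$ when moved by $\sqrt2$ directly away from its nearest point in $V$. Thus all the hypotheses hold.

Follow the run for as long as no drawn sample falls in $V$. The only leaf labeled $1$ is then the one containing $M$. The first two rounds produce the four quadrants. From then on this leaf lies in $[m,2m)^2$, so it is not adjacent to the quadrant $D=[0,m)^2$, and $D$ is never divided.

Hence at most two samples are drawn in zones that meet $D$: one in the half containing $D$, and one in $D$. Each falls in $V$ with probability at most $(L+1)^2/m^2$. Every other draw takes place in a union of cells outside $D$. As $V$ fills at most a fraction $\eta$ of each such cell, that draw falls in $V$ with probability at most $\eta$. The tree has fewer than $8m^2$ nodes, so the probability that some draw falls in $V$ is at most

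$$\frac{2(L+1)^2}{m^2}+8m^2\eta=\frac{2(L+1)^2+8}{m^2}.$$

This is below $\delta$ for large $m$. If no draw falls in $V$, then $W$ is the single cell $[m,m+1)^2$. The corner $(m-L,m-L)$ of $V$ is then at distance $L\sqrt2$ from $\partial W$. ∎

**5.2. A preliminary refinement makes it enough.** One need not know a point of the core in advance.

**PROPOSITION 5.2.** *Assume H1, H2 and H3. After Step 1, halve leaves as in Step 3 until every leaf meeting $B(M,\varepsilon n)$ is a cell, dividing only leaves that meet this ball. Then continue from Step 2. Both bounds of Theorem 4.1 hold for this run, whatever the samples.*

*Proof.* By H3, the ball contains a point $Q\in\Theta$. The leaf of $Q$ is a cell, so its closure lies in $B(Q,\varepsilon\sqrt n)\subseteq V$. This leaf is labeled $1$ and is never divided, which gives H1′. The stopping rule is unchanged, so $(*)$ holds and Section 4 applies. ∎

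If $k\geqslant1$ then $h>\varepsilon/2$, so the ball meets at most $(4n+1)^n$ cells. Each cell of the tree has $nk$ proper ancestors. The preliminary step therefore makes at most $nk(4n+1)^n$ divisions, which is $O(\log(c/\varepsilon))$ in fixed dimension.

## 6. Conclusion and perspectives

Both bounds of [7] follow from one local property of the final tree and one elementary fact about connected sets. Besides H2 and H3, the second bound requires the run to reach the core of $V$. Starting in the core ensures this, and so does refining around any viable point.

The argument also applies to sets with several pieces or with cavities. To obtain (4.3), it suffices that each connected component of $\Theta$ meets $W$ and each connected component of $\Theta'$ meets $W^\complement$. A question left open here is whether the factor $(4n+1)^n$ in the preliminary step can be substantially reduced.
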